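# Belief propagation at fixed magnetization bounds the partition function of all sparse graphs down to the Kesten–Stigum temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Šulc and Zdeborová treat graph partitioning by belief propagation with an adaptive external field, which reaches the non-convex part of the Bethe free energy. We prove that this value is a lower bound, up to $o(N)$, on the log-partition function of the Ising ferromagnet at any fixed magnetization. The bound holds on every graph with $N$ vertices, $O(N)$ edges and maximum degree $N^{o(1)}$, provided that $\kappa\tanh^2\beta\le1$. Here $\beta$ is the inverse temperature and $\kappa$ is the growth rate of non-backtracking walks. No randomness, girth or expansion is assumed. In the same range the bound is exact on Erdős–Rényi graphs, and random $d$-regular graphs asymptotically minimize the log-partition function among all $d$-regular graphs, for every fixed $d\ge3$. For regular graphs at zero magnetization the range is optimal. We do not treat ground states.

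## 1 Introduction

Splitting a graph into two groups of prescribed sizes is an Ising ferromagnet with one global constraint, and it has been studied as such since Fu and Anderson [1]. The constraint cannot in general be traded for a fixed external field, because the free energy need not be convex in the magnetization. Following an idea of [2], Šulc and Zdeborová [3] readjust the field after each sweep of belief propagation (BP). This holds the messages at a fixed point that would otherwise be unstable.

They argue that the method is asymptotically exact on random graphs outside the glassy phase, also when the degrees fluctuate and the groups are unequal. They also expect it to remain meaningful on graphs that are not random. We give rigorous versions of both statements at positive temperature.

### 1.1 Partitioning problem: setting and notation

Let $G=(V,E)$ be a simple graph with $N$ vertices and $M$ edges. For $S\in\{\pm1\}^V$ put
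$$U(S)=\sum_{(ij)\in E}S_iS_j .$$
The partition $S$ cuts $(M-U(S))/2$ edges. A magnetization $m\in[-1,1]$ is *admissible* if $N(1+m)/2$ is an integer. For such $m$ and for $\beta\ge0$, let
$$Z(\beta,m)=\sum_{S:\ \sum_iS_i=Nm}e^{\beta U(S)},\qquad \theta=\tanh\beta .$$

Let $s(a)$ be the entropy of a spin with mean $a$. Let $I(a,b,\chi)$ be the mutual information of two spins with law
$$\tau(\sigma,\sigma')=\tfrac14(1+a\sigma+b\sigma'+\chi\sigma\sigma').$$
Define $g_\beta(a,b)=\max_\chi[\beta\chi-I(a,b,\chi)]$, where $\chi$ ranges over the values for which $\tau\ge0$. Call the unique maximizer $\chi_\beta(a,b)$.

For local magnetizations $x\in[-1,1]^V$, the Bethe estimates of the log-partition function, of $U$ and of the entropy are
$$\Phi_\beta(x)=\sum_is(x_i)+\sum_{(ij)}g_\beta(x_i,x_j),\qquad U_\beta(x)=\sum_{(ij)}\chi_\beta(x_i,x_j),\qquad \Sigma_\beta=\Phi_\beta-\beta U_\beta .$$
The Bethe prediction for $\log Z(\beta,m)$ is
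$$\Phi^*(\beta,m)=\max\Big\{\Phi_\beta(x):\ \sum_ix_i=Nm\Big\}.$$
For $\beta>0$ and $|m|<1$ the maximum is attained at a fixed point of the equations of [3]; see section 2.2.

A sequence of graphs with $N\to\infty$ is *sparse* if $M=O(N)$ and the maximum degree is $\Delta=N^{o(1)}$. Let $W_R(w)$ be the number of non-backtracking walks of length $R$ from $w$, and set
$$\kappa=\liminf_{R\to\infty}\Big(\limsup_{N\to\infty}\frac1N\sum_wW_R(w)\Big)^{1/R}.$$
If all degrees are at most $d$, then $\kappa\le d-1$. The equation $\kappa\theta^2=1$ defines the Kesten–Stigum temperature.

### 1.2 Previous results

Without the constraint, Dembo and Montanari [4] proved the Bethe formula on locally tree-like graphs in a uniform field. Ruozzi [5] proved that it is a lower bound for ferromagnets on every graph, and Weller and Jebara [6] gave a second proof by fixing spins one at a time. These theorems control only the concave envelope of $m\mapsto\log Z(\beta,m)$. On a $d$-regular graph the homogeneous Bethe value stops being concave once $\theta>1/(d-1)$. The envelope then gives no lower bound for bisections.

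With the constraint, Gheissari, Perkins and Yap [7] proved the Bethe formula for random regular graphs up to the reconstruction threshold. Montanari and Ren [8] study Ising free energies under a spectral hypothesis. For matchings, Csikvári [9] proved a Bethe lower bound at fixed size for all regular bipartite graphs. There the counting sequence is log-concave, so the present difficulty does not arise.

At zero temperature, bounds on bisection width and related parameters for all graphs of given degree appear in [10, 11, 12]. El Alaoui, Montanari and Sellke [13] compare locally tree-like regular graphs with random ones as the degree tends to infinity.

### 1.3 Contribution of this article

Our main result says that the partitions counted by the Bethe entropy exist, whatever the graph.

**Theorem 1.** *Consider a sparse sequence of graphs with $\kappa<\infty$, and fix $\beta\ge0$ with $\kappa\theta^2\le1$. There is a sequence $\delta_N\to0$ with the following property. For every admissible $m$ and every $x\in[-1,1]^V$ with $\sum_ix_i=Nm$,*
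$$\#\Big\{S:\ \sum_iS_i=Nm,\ \ U(S)\ge U_\beta(x)-\delta_NN\Big\}\ \ge\ e^{\Sigma_\beta(x)-\delta_NN}.$$
*In particular, $\log Z(\beta,m)\ge\Phi^*(\beta,m)-o(N)$ uniformly in $m$.*

On random graphs there is a matching upper bound.

**Theorem 2.** *Let $G$ be an Erdős–Rényi graph of fixed mean degree $\alpha>0$, and fix $\beta\ge0$ with $\alpha\theta^2\le1$. Then*
$$\frac1N\max_m\big|\log Z(\beta,m)-\Phi^*(\beta,m)\big|\to0$$
*in probability. The same holds for random $d$-regular graphs when $(d-1)\theta^2\le1$.*

The two bounds solve an extremal problem at each fixed degree. Put
$$\varphi_d(\beta,m)=s(m)+\tfrac d2\,g_\beta(m,m),$$
so that $\varphi_d(\beta,0)=\log2+\frac d2\log\cosh\beta$.

**Theorem 3.** *Fix $d\ge3$ and $\beta\ge0$.*

*(a) If $(d-1)\theta^2\le1$, the minimum of $\frac1N\log Z(\beta,m)$ over all $d$-regular graphs on $N$ vertices is $\varphi_d(\beta,m)+o(1)$, uniformly in $m$. Random regular graphs attain this value with high probability.*

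*(b) Suppose $0<(d-1)\theta^2<1$ and $m_N\to m\in(-1,1)$. Any sequence of $d$-regular graphs with $\frac1N\log Z(\beta,m_N)\to\varphi_d(\beta,m)$ has $o(N)$ cycles of each fixed length.*

*(c) If $(d-1)\theta^2>1$, there is $c>0$ such that a random $d$-regular graph of even order has $\frac1N\log Z(\beta,0)\le\varphi_d(\beta,0)-c$ with high probability.*

Part (c) shows that the condition in Theorem 1 cannot be relaxed. At $m=0$ we also get a purely combinatorial statement.

**Corollary 4.** *Fix $d\ge3$ and $\frac12\big(1-\frac1{\sqrt{d-1}}\big)<p<\frac12$. Among $d$-regular graphs of even order $N$, the least possible number of bisections that cut at most $pM$ edges is*
$$2^N\,\mathbb P\big(\mathrm{Bin}(M,\tfrac12)\le pM\big)\,e^{o(N)}.$$

To our knowledge Theorem 1, the Erdős–Rényi case of Theorem 2 at general $m$, and the extremal statements are new. The value for random regular graphs is due to [7].

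The proof of Theorem 1 is a randomized decimation in which the local magnetizations form a martingale. As in [6], spins are fixed in turn. Here each step changes only a ball of bounded radius, which keeps the total magnetization in place. Martingales of this kind appear in stochastic localization [14], and the use of Hessian directions resembles Subag's algorithm [15].

## 2 The Bethe functional at fixed magnetization

### 2.1 A single edge

The functions $g_\beta(a,b)$ and $\chi_\beta(a,b)$ are continuous in $(\beta,a,b)$, and $\partial_\beta g_\beta=\chi_\beta$. If $a$ or $b$ equals $\pm1$, then $\chi_\beta=ab$ and $g_\beta=\beta ab$. So at a spin configuration $S$ we have $U_\beta(S)=U(S)$ and $\Phi_\beta(S)=\beta U(S)$.

We write $D_v^2$ for the second derivative in direction $v$. Equation (1) below is the usual Bethe Hessian; see [16].

**Lemma 5.** *For $a,b\in(-1,1)$ let*
$$r=\frac{\chi_\beta(a,b)-ab}{\sqrt{(1-a^2)(1-b^2)}},\qquad \dot r=\partial_\beta r .$$
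*Then $0\le r\le\theta$ and $0\le\dot r\le4$, and $r>0$ if $\beta>0$. For $v=(y\sqrt{1-a^2},\,z\sqrt{1-b^2})$,*
$$D_v^2g_\beta=\frac{2ryz-r^2(y^2+z^2)}{1-r^2},\tag{1}$$
$$D_v^2\chi_\beta=\frac{2\dot r\,(y-rz)(z-ry)}{(1-r^2)^2}.\tag{2}$$
*Moreover, $g_\beta$ is $\beta$-Lipschitz in each argument on $[-1,1]^2$.*

*Proof.* By Legendre duality,
$$g_\beta(a,b)+s(a)+s(b)=\min_{\lambda,\mu}\Big[\log\sum_{\sigma,\sigma'}e^{\beta\sigma\sigma'+\lambda\sigma+\mu\sigma'}-\lambda a-\mu b\Big].\tag{3}$$
The optimal law is $\tau\propto e^{\beta\sigma\sigma'+\lambda\sigma+\mu\sigma'}$. The right side of (3) is smooth. Its gradient in $(a,b)$ is $-(\lambda,\mu)$, and its Hessian is minus the inverse covariance matrix of $\tau$. Since $s''(a)=-1/(1-a^2)$,
$$D^2_vg_\beta=y^2+z^2-\frac{y^2-2ryz+z^2}{1-r^2}.$$
This is (1). Differentiating in $\beta$ gives (2). The gradient gives
$$\partial_ag_\beta=\operatorname{artanh}a-\lambda=\operatorname{artanh}(\theta\tanh\mu)\in[-\beta,\beta].\tag{4}$$

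The regression slope of $\sigma'$ on $\sigma$ is $\frac12[\tanh(\mu+\beta)-\tanh(\mu-\beta)]$. It lies in $[0,\theta]$ and is positive when $\beta>0$. The same holds with the spins exchanged. The correlation $r$ is the geometric mean of the two slopes, which gives the bounds on $r$.

Finally, differentiate $4\beta=\sum\sigma\sigma'\log\tau(\sigma,\sigma')$ in $\beta$ at fixed $a,b$:
$$0\le\partial_\beta\chi_\beta=\frac{16}{\sum\tau(\sigma,\sigma')^{-1}}\le16\min\tau\le4\min(1-a^2,1-b^2).$$
Hence $0\le\dot r\le4$. ∎

It follows that
$$\partial_\beta\Phi_\beta=U_\beta,\qquad 0\le\partial_\beta U_\beta\le4M,\qquad \partial_\beta\Sigma_\beta\le0.\tag{5}$$

### 2.2 Belief propagation equations

Let $\beta>0$ and $|m|<1$, and let $x$ attain $\Phi^*(\beta,m)$. Then $x$ lies in the open cube. Indeed, moving a fraction $t$ of the way towards the constant vector $m$ gains entropy of order $t\log(1/t)$ at any coordinate equal to $\pm1$. All other terms change by $O(t)$.

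So $x$ is stationary for $\Phi_\beta+\beta h\sum_ix_i$, for some multiplier $h$. Write $(\beta h^{i\to j},\beta h^{j\to i})$ for the minimizer in (3) on the edge $(ij)$. By (4), stationarity reads
$$h^{i\to j}=h+\frac1\beta\sum_{k\in\partial i\setminus j}\operatorname{artanh}\big(\theta\tanh\beta h^{k\to i}\big),$$
$$x_i=\tanh\Big(\beta h+\sum_{k\in\partial i}\operatorname{artanh}\big(\theta\tanh\beta h^{k\to i}\big)\Big),\qquad\sum_ix_i=Nm .$$
These are the BP equations with the adaptive field of [3]. Theorem 1 applies to each of their solutions, stable or not.

## 3 Decimation on an arbitrary graph

Fix $\beta\ge0$ and an integer $R\ge2$. Let $B(w)$ be the set of vertices at distance less than $R$ from $w$, and put
$$\varepsilon_w=8\cosh^4\!\beta\ \theta^{2R-2}\,W_R(w).$$
Call a vertex $i$ *free* in $x$ if $|x_i|<1$.

### 3.1 A local direction

On a tree, weak information about the spin at $w$ moves the other magnetizations in proportion to their covariance with it. We imitate this response on a general graph. Contributions of different walks are added in square, a device familiar from proofs of Alon–Boppana bounds.

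**Lemma 6.** *Let $0\le\beta'\le\beta$, and let $w$ be free in $x$. There is a vector $v$, supported on the free vertices of $B(w)$, such that*
$$v_w^2\ge1-x_w^2,\qquad D_v^2\Phi_{\beta'}(x)\ge-1-\varepsilon_w,\qquad D_v^2U_{\beta'}(x)\ge-\varepsilon_w .$$

*Proof.* Let $G'$ be the component of $w$ in the subgraph induced by the free vertices. We take $v$ supported on $G'$. Edges leaving $G'$ contribute only linear terms and can be ignored. Each edge $e$ of $G'$ has the numbers $r_e$ and $\dot r_e$ of Lemma 5 at inverse temperature $\beta'$.

Let $T$ be the tree of non-backtracking walks in $G'$ starting at $w$. For a walk $\gamma$ put $z_\gamma=\prod_{e\in\gamma}r_e$ if its length $|\gamma|$ is less than $R$, and $z_\gamma=0$ otherwise. Define
$$y_i=\Big(\sum_{\gamma\text{ ends at }i}z_\gamma^2\Big)^{1/2},\qquad v_i=y_i\sqrt{1-x_i^2}.\tag{6}$$
The empty walk gives $y_w\ge1$.

By (1) and (2), each of the two second derivatives has the form
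$$\sum_ic_iy_i^2+\sum_{(ij)}c_{ij}y_iy_j,\qquad c_{ij}\ge0 .$$
The endpoint map $T\to G'$ is a covering. Lift the coefficients to $T$ and evaluate the lifted form at $z$. The diagonal part is unchanged. The edges of $T$ above $(ij)$ match the walks ending at $i$ with those ending at $j$. By Cauchy–Schwarz, the sum of $z_\gamma z_{\gamma'}$ over these edges is at most $y_iy_j$. So each form is at least its lifted value.

For a non-empty walk $\gamma$, let $\gamma^-$ be its parent in $T$, and let $r,\dot r$ refer to its last edge. Grouping the vertex term $-z_\gamma^2$ with that edge, we obtain
$$D_v^2\Phi_{\beta'}\ge-1-\sum_{|\gamma|\ge1}\frac{(z_\gamma-rz_{\gamma^-})^2}{1-r^2},$$
$$D_v^2U_{\beta'}\ge\sum_{|\gamma|\ge1}\frac{2\dot r\,(z_{\gamma^-}-rz_\gamma)(z_\gamma-rz_{\gamma^-})}{(1-r^2)^2}.$$
The factor $z_\gamma-rz_{\gamma^-}$ vanishes unless $|\gamma|=R$. There are at most $W_R(w)$ such walks. For each of them $z_\gamma=0$, $z_{\gamma^-}^2\le\theta^{2R-2}$ and $(1-r^2)^{-1}\le\cosh^2\beta$. So both sums are at most $\varepsilon_w$ in absolute value. ∎

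### 3.2 Fixing one spin

**Lemma 7.** *Let $0\le\beta'\le\beta$, $x\in[-1,1]^V$ and $w\in V$. There is a random $X\in[-1,1]^V$ with finitely many values such that $\mathbb EX=x$, $X=x$ outside $B(w)$, $X_w\in\{\pm1\}$, and*
$$\mathbb E\,\Phi_{\beta'}(X)\ge\Phi_{\beta'}(x)-s(x_w)-\varepsilon_w,\tag{7}$$
$$\mathbb E\,U_{\beta'}(X)\ge U_{\beta'}(x)-\varepsilon_w.\tag{8}$$

*Proof.* Let $K$ be the set of points of the cube that agree with $x$ outside $B(w)$. Take $\varepsilon>\varepsilon_w$ and define continuous functions on $K$ by
$$f_1(z)=\Phi_{\beta'}(z)-(1+\varepsilon)s(z_w),\qquad f_2(z)=U_{\beta'}(z)-\varepsilon s(z_w).$$
Consider the laws on $K$ with mean $x$ and with $\mathbb Ef_j(X)\ge f_j(x)$ for $j=1,2$. They form a weakly compact set that contains the point mass at $x$. Choose one that maximizes $\mathbb E\|X\|^2$.

For a non-zero rational vector $q$, let $K_q$ be the closed set of $z\in K$ with $z\pm q\in K$ and
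$$f_j(z+q)+f_j(z-q)\ge2f_j(z),\qquad j=1,2 .$$
Each $K_q$ has probability zero. Otherwise we could add $\pm q$, with a fair sign, on the event $X\in K_q$. This would preserve the constraints and increase $\mathbb E\|X\|^2$.

Now let $z\in K$ have $|z_w|<1$, and apply Lemma 6 at $z$. Since $-D_v^2s(z_w)\ge1$, we have $D_v^2f_j(z)\ge\varepsilon-\varepsilon_w>0$ for both $j$. A small multiple of $v$ therefore satisfies both midpoint inequalities strictly and leaves the free coordinates free. So does a nearby rational vector $q$ with the same support, and $z\in K_q$. There are countably many $q$, so $|X_w|=1$ almost surely.

Thus $s(X_w)=0$. Since $s\le1$, the constraints give (7) and (8) with $\varepsilon$ in place of $\varepsilon_w$. Let $\varepsilon\downarrow\varepsilon_w$ and take a weak limit. By Carathéodory's theorem, a finitely supported law on $K\cap\{|z_w|=1\}$ has the same expectations of $X$, $\Phi_{\beta'}(X)$ and $U_{\beta'}(X)$. ∎

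### 3.3 The decimation procedure: proof of Theorem 1

Suppose first that $\kappa\theta^2<1$. Given $\eta>0$, choose $R$ so that $\sum_w\varepsilon_w\le\eta N$ for all large $N$. Put $L=2(\Delta+1)^R=N^{o(1)}$. A change inside one ball $B(w)$ alters $\sum_ix_i$, and each $U_{\beta'}(x)$, by at most $L$.

Number the vertices $1,\dots,N$ and let $u=U_\beta(x)$. The following procedure fixes the spins in turn. It lowers the inverse temperature whenever the Bethe value of $U$ exceeds the target $u$.

> **Decimation.** Start from $X^0=x$ and $\beta_0=\beta$. For $k=1,\dots,N$:
>
> 1. Draw $X^k$ by Lemma 7, applied to $X^{k-1}$ with $w=k$ and $\beta'=\beta_{k-1}$.
> 2. If $U_{\beta_{k-1}}(X^k)\le u$, set $\beta_k=\beta_{k-1}$. Otherwise decrease $\beta'$ from $\beta_{k-1}$ until $U_{\beta'}(X^k)=u$ or $\beta'=0$, and call the result $\beta_k$.
>
> Return $S=X^N$.

The sequence $X^k$ is a martingale in the cube, so a coordinate that reaches $\pm1$ stays there. Hence $S$ is a spin configuration. By construction,
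$$\beta_k>0\ \Longrightarrow\ U_{\beta_k}(X^k)\le u.\tag{9}$$

*Entropy.* The first $k-1$ steps determine $S_1,\dots,S_{k-1}$. Given these steps, $S_k$ has mean $X_k^{k-1}$. By the chain rule, the Shannon entropy of $S$ satisfies
$$\operatorname{Ent}(S)\ge\sum_k\mathbb E\,s(X_k^{k-1}).\tag{10}$$

Let $P_k=\Phi_{\beta_k}(X^k)-\beta_ku$. Then $P_0=\Sigma_\beta(x)$, and $P_N=\beta_N(U(S)-u)\le0$ by (9). The effect of step 1 on $P$ is bounded by (7). By (5) and (9), step 2 lowers $P$ by
$$\int_{\beta_k}^{\beta_{k-1}}\big(U_{\beta'}(X^k)-u\big)\,d\beta'\le L(\beta_{k-1}-\beta_k).$$
Summing over $k$ and using (10) gives
$$\operatorname{Ent}(S)\ge\Sigma_\beta(x)-\eta N-\beta L.\tag{11}$$

*Energy.* Put $u_k=U_{\beta_k}(X^k)$ and $J_k=U_{\beta_{k-1}}(X^k)-u_{k-1}$. Then $|J_k|\le L$, and $\mathbb E[J_k\mid\text{past}]\ge-\varepsilon_k$ by (8). Step 2 ensures $u_k\ge\min(u,u_{k-1}+J_k)$. By induction,
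$$U(S)=u_N\ge u+\min_{0\le j\le N}\sum_{k>j}J_k\ge u-\eta N-2\max_j|Y_j|,$$
where $Y_j=\sum_{k\le j}(J_k-\mathbb E[J_k\mid\text{past}])$. Kolmogorov's inequality gives
$$\mathbb P\big(\max_j|Y_j|>N^{2/3}\big)\le L^2N^{-1/3}=o(1).$$

*Magnetization.* The martingale $\sum_iX_i^k$ starts at $Nm$ and has increments bounded by $L$. So the same estimate applies to $\sum_iS_i-Nm$.

*Counting.* With probability $1-o(1)$, $S$ lies in the set
$$\mathcal A=\Big\{S:\ \Big|\sum_iS_i-Nm\Big|\le N^{2/3},\ \ U(S)\ge u-\eta N-2N^{2/3}\Big\}.$$
We have $\operatorname{Ent}(S)\le\log2+\log|\mathcal A|+\mathbb P(S\notin\mathcal A)N\log2$. Together with (11), this gives
$$\log|\mathcal A|\ge\Sigma_\beta(x)-\eta N-o(N).$$

Each member of $\mathcal A$ can be brought to magnetization exactly $m$ by flipping at most $N^{2/3}$ spins. This changes $U$ by at most $2\Delta N^{2/3}=o(N)$. Each resulting configuration has at most $(N+1)^{N^{2/3}}=e^{o(N)}$ preimages. All estimates are uniform in $x$, and $\eta$ is arbitrary. This proves the count when $\kappa\theta^2<1$.

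If $\kappa\theta^2=1$, apply that result at $\beta-\eta$. By (5), $\Sigma_{\beta-\eta}\ge\Sigma_\beta$ and $U_{\beta-\eta}\ge U_\beta-4\eta M$. Let $\eta\to0$.

The bound on $Z$ follows by keeping only the counted configurations, since $\Phi_\beta=\Sigma_\beta+\beta U_\beta$. ∎

## 4 Behavior on random and regular graphs

### 4.1 Erdős–Rényi graphs: proof of Theorem 2

For an Erdős–Rényi graph, $M/N\to\alpha/2$, $\log\Delta/\log N\to0$ and $N^{-1}\sum_wW_R(w)\to\alpha^R$ in probability. Every subsequence has a further subsequence along which all these limits hold almost surely. Theorem 1 therefore gives the lower bound. For regular graphs it applies directly.

We prove the upper bound for every $\beta\ge0$. It is a first-moment computation conditioned on local neighborhoods, in the manner of Bordenave and Caputo [17].

*The model.* Take $M$ labelled edges and assign their $2M$ ends to vertices. In the Erdős–Rényi case we condition on $M=(\alpha/2+o(1))N$ and assign the ends independently and uniformly. In the regular case the assignment is uniform among those that give every vertex $d$ ends. The resulting multigraph is simple with probability bounded away from zero, and it then has the required law [18]. So it suffices to work with the multigraph. For an end $e$, let $i(e)$ be its vertex and $\bar e$ the other end of its edge.

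*Colors.* Let $c_0$ be a constant coloring of the vertices. Let $c_{k+1}(i)$ consist of $c_k(i)$ and the multiset of colors $c_k(i(\bar e))$ over the ends $e$ at $i$. The *$k$-class* of an end $e$ is the pair $(c_k(i(e)),c_k(i(\bar e)))$. Let $\mathcal F_k$ record the color $c_{k+1}$ of every vertex and the $k$-class of every end.

Suppose that we permute the assigned vertices among the ends of one $k$-class. Every vertex keeps the multiset of old $c_k$-colors of its neighbors, and hence that of their old $c_\ell$-colors for $\ell\le k$. By induction on $\ell$, the colorings $c_0,\dots,c_{k+1}$ are unchanged, and so is $\mathcal F_k$. Given $\mathcal F_k$, the law of the assignment is therefore invariant under independent shuffles of the classes.

*First moment.* Fix $S$. Let $x_i^k$ be the average spin over the vertices with the same color $c_{k+1}$ as $i$. Let $\xi_e^k$ be the average of $S_{i(e')}$ over the ends $e'$ in the $k$-class of $e$. Both are $\mathcal F_k$-measurable. Put
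$$\Psi_k(S)=\sum_is(x_i^k)+\sum_{\{e,\bar e\}}g_\beta(\xi_e^k,\xi_{\bar e}^k).$$

A uniformly shuffled list of $n$ spins with average $\xi$ has the law of $n$ independent spins of mean $\xi$, conditioned on their sum. The conditioning event has probability at least $1/(n+1)$. On these events $\sum_e\nu_e(\sigma_e-\xi_e^k)=0$ for any numbers $\nu_e$ that are constant on classes. Hence
$$\mathbb E\big[e^{\beta U(S)}\mid\mathcal F_k\big]\le\Pi_k\prod_{\{e,\bar e\}}\mathbb E\,e^{\beta\sigma_e\sigma_{\bar e}+\nu_e(\sigma_e-\xi_e^k)+\nu_{\bar e}(\sigma_{\bar e}-\xi_{\bar e}^k)}.$$
Here the $\sigma_e$ are independent spins with means $\xi_e^k$, and $\Pi_k$ is the product of $n+1$ over the class sizes $n$.

Choose $\nu_e=-\partial_ag_\beta(\xi_e^k,\xi_{\bar e}^k)$, or $\nu_e=0$ if $|\xi_e^k|=1$. This depends only on the class of $e$. A spin of mean $a\in(-1,1)$ has law $\exp[(\sigma-a)\operatorname{artanh}a-s(a)]$. So by (3) and (4), each edge factor equals $\exp g_\beta(\xi_e^k,\xi_{\bar e}^k)$. The same identity is immediate if one of the means is $\pm1$.

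At most $e^{ns(a)}$ lists of $n$ spins have average $a$. Thus $\sum_Se^{-\sum_is(x_i^k)}\le\Pi_k'$, where $\Pi_k'$ is the product of $n+1$ over the sizes of the color classes of $c_{k+1}$. Altogether,
$$\mathbb E\Big[\sum_Se^{\beta U(S)-\Psi_k(S)}\,\Big|\,\mathcal F_k\Big]\le\Pi_k\Pi_k' .$$

For fixed $k$, local convergence implies that the empirical laws of the colors and classes converge to probability laws on countable sets. With high probability only $o(N)$ colors and classes occur. Concavity of the logarithm then gives $\Pi_k\Pi'_k=e^{o(N)}$. By Markov's inequality, for any fixed $K$, with high probability
$$\sum_{k<K}\sum_Se^{\beta U(S)-\Psi_k(S)}\le e^{o(N)}.\tag{12}$$

*Choice of the depth.* Fix the graph and $S$, and choose an end $e$ uniformly. All vertices of one $c_{k+1}$-color have the same number of ends in each $k$-class. So $x^k_{i(e)}$ is the conditional mean of $S_{i(e)}$ given $(c_{k+1}(i(e)),c_k(i(\bar e)))$. This information lies between the $k$-class and the $(k+1)$-class of $e$. Therefore
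$$\xi_e^0,\ x^0_{i(e)},\ \xi_e^1,\ x^1_{i(e)},\ \dots$$
is a martingale bounded by $1$. For some $k<K$, depending on $S$, the mean square of $x^k_{i(e)}-\xi_e^k$ is at most $1/K$. The Lipschitz bound of Lemma 5 then gives
$$\Psi_k(S)\le\Phi_\beta(x^k)+2\beta M/\sqrt K .$$

Since $\sum_ix_i^k=\sum_iS_i$, (12) yields, simultaneously for all $m$,
$$\log Z(\beta,m)\le\Phi^*(\beta,m)+2\beta M/\sqrt K+o(N).$$
Let $K\to\infty$. ∎

In a regular graph all vertices have the same color, so $x^k\equiv m$. The proof then shows that, for random regular graphs, with high probability and for all $m$,
$$\log Z(\beta,m)\le N\varphi_d(\beta,m)+o(N).\tag{13}$$

### 4.2 Extremal regular graphs

*Proof of Theorem 3(a).* Apply Theorem 1 with $x\equiv m$ to an arbitrary sequence of $d$-regular graphs and admissible magnetizations. This gives the lower bound, and (13) matches it. ∎

*Proof of Corollary 4.* Choose $\beta$ with $\theta=1-2p$. At $x\equiv0$ we have
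$$U_\beta=\theta M,\qquad \Sigma_\beta=N\log2-M\big(\log2-s(\theta)\big).$$
By Stirling's formula, $e^{\Sigma_\beta+o(N)}$ is the expression in the corollary. For the lower bound, apply Theorem 1 at a slightly larger inverse temperature and let it decrease to $\beta$. For the upper bound, the count is at most $e^{-\beta\theta M}Z(\beta,0)$, and we use (13). ∎

*Proof of Theorem 3(b).* We show that a short cycle improves (7) by a fixed amount. Suppose that, along a subsequence, a positive fraction of the vertices lie on cycles of length $\ell$. Start from $x\equiv m$, where all edges have the same correlation $r>0$. The error $\varepsilon_w=\varepsilon(R)$ does not depend on $w$, and it tends to zero as $R\to\infty$.

Choose $R_0>\ell$ with $\varepsilon(R_0)<r^{2\ell}$. If $w$ lies on an $\ell$-cycle, the walk around the cycle gives $y_w^2\ge1+r^{2\ell}$ in (6). So Lemma 6 with radius $R_0$ yields
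$$D_v^2\big[\Phi_\beta(x)-s(x_w)\big]\ge r^{2\ell}-\varepsilon(R_0)>0 .$$
Moving to $x\pm tv$, with a fair sign and a suitable small $t$, raises the mean of $\Phi_\beta-s(x_w)$ by at least some $2c>0$. The gain depends only on the ball of radius $R_0$ around $w$. There are finitely many such balls, so $c$ is independent of $w$ and $N$.

Follow this move by Lemma 7 with a radius $R_1\ge R_0$ such that $\varepsilon(R_1)\le c$. The combined step has mean $x$, fixes the spin at $w$, and satisfies
$$\mathbb E\,\Phi_\beta(X)\ge\Phi_\beta(x)-s(x_w)+c.\tag{14}$$

Choose greedily at least $c'N$ vertices on $\ell$-cycles, at mutual distances greater than $2R_1$, where $c'>0$ is a constant. Decimate at constant $\beta$. Treat the chosen vertices first, using (14); their neighborhoods are still untouched when their turn comes. Treat the other vertices by Lemma 7, with a radius so large that $\varepsilon(R)\le cc'/2$. Summing these inequalities and using (10),
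$$\beta\,\mathbb EU(S)+\operatorname{Ent}(S)\ge N\big(\varphi_d(\beta,m)+cc'/2\big).$$

Let $m(S)$ be the magnetization of $S$. By the Gibbs variational principle, applied conditionally on $m(S)$, the left side is at most
$$\log(N+1)+\mathbb E\log Z(\beta,m(S)).$$
The martingale $\sum_iX_i^k$ has bounded increments, so $m(S)\to m$ in probability. Changing the magnetization by $o(1)$ changes $\log Z$ by $o(N)$, as one sees by flipping $o(N)$ spins. Hence
$$\tfrac1N\log Z(\beta,m_N)\ge\varphi_d(\beta,m)+cc'/2-o(1),$$
a contradiction. ∎

### 4.3 Random regular graphs at zero magnetization

*Proof of Theorem 3(c).* We use a non-backtracking statistic, as in community detection [19]. Let $A_R$ be the matrix that counts non-backtracking walks of length $R$. On a simple $d$-regular graph it is a polynomial $p_R$ in the adjacency matrix, with
$$p_R\big(2\sqrt{d-1}\cos t\big)=(d-1)^{R/2}\,\frac{\sin(R+1)t}{\sin t}-(d-1)^{R/2-1}\,\frac{\sin(R-1)t}{\sin t}.$$
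Friedman's theorem [20] states that, with high probability, all non-trivial eigenvalues of a random $d$-regular graph are at most $2\sqrt{d-1}+o(1)$ in absolute value. So with high probability every bisection $S$ satisfies
$$S^{\mathsf T}A_RS\le3R(d-1)^{R/2}N.\tag{15}$$
Since $(d-1)\theta^2>1$, we can fix $\eta\in(0,\theta)$ and $R$ such that
$$d(d-1)^{R-1}(\theta-\eta)^R>4R(d-1)^{R/2}.$$

Work in the multigraph model of section 4.1. Let $Z'$ be the part of $Z(\beta,0)$ that comes from configurations satisfying (15). For a fixed bisection and a feasible value $\chi$, Stirling's formula gives
$$\mathbb P\big(U(S)=\chi M\big)=e^{-MI(0,0,\chi)+O(\log N)} .$$
The function $\beta\chi-I(0,0,\chi)$ has its unique maximum at $\chi=\theta$. So the values with $|\chi-\theta|>\eta$ contribute at most $e^{N\varphi_d(\beta,0)-\Omega(N)}$ to $\mathbb EZ'$.

For $|\chi-\theta|\le\eta$, condition on the spins of all ends. The assignment then consists of two independent uniform shuffles, one for each sign. Along a non-backtracking walk of bounded length, each step preserves the spin with conditional probability $(1+\chi)/2+o(1)$. So $S^{\mathsf T}A_RS$ has conditional mean
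$$\big(d(d-1)^{R-1}\chi^R+o(1)\big)N .$$
A transposition in either shuffle changes it by $O(1)$. By Azuma's inequality, (15) has conditional probability $e^{-\Omega(N)}$.

Therefore $\mathbb EZ'\le e^{N\varphi_d(\beta,0)-\Omega(N)}$. On the simple random graph, $Z'=Z(\beta,0)$ with high probability. Markov's inequality completes the proof. ∎

## 5 Discussion

When $\kappa\theta^2\le1$, every fixed point of BP with an adaptive field certifies a lower bound on the number of good partitions of a sparse graph, even if the graph has many short cycles. On Erdős–Rényi graphs the best fixed point gives the true free energy. This covers the combination of fluctuating degrees and non-zero magnetization that motivated [3].

We have not shown that the BP iteration converges, nor that it finds the best fixed point. For $m\ne0$ the Bethe bound may remain valid at lower temperatures than we reach. The zero-temperature predictions of [3], including the location of the glass transition and the first-order transition at $m=0$, are not addressed here. In the range of Theorem 3(c), we do not know whether random regular graphs still minimize the log-partition function.
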